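# Online Influence Maximization under Linear Threshold Model without Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization (OIM), a learner picks influential seed sets in a network whose edge weights it must discover along the way. Under the linear threshold (LT) model, the known $\tilde O(\sqrt T)$ regret bound needs the activation time of every node. We show that the final set of active nodes is enough, on every directed graph, if the incoming weights of each node sum to at most $1-\gamma$. Our main result is that the final sets of single-seed cascades determine all the weights, and that the weights can be learned from them in time polynomial in the network size, $1/\gamma$ and the inverse accuracy. This yields regret $\tilde O(nm^{5/2}\sqrt T+\mathrm{poly}(n/\gamma)\,T^{2/5})$ with any offline oracle, for $n$ nodes, $m$ edges and $T$ rounds. If the edge weights are also at least $\gamma$, we obtain regret $\tilde O(\mathrm{poly}(n/\gamma)\sqrt T)$ in polynomial time with a standard oracle. On acyclic graphs, the size of the final set suffices and no slack $\gamma$ is needed.

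## 1 Introduction

A company that gives a product to a few users hopes that adoption will spread through their social ties. Influence maximization (IM) is the problem of choosing these seeds [12]. In the LT model, a user adopts once the total weight of her adopting in-neighbors reaches a random threshold. When the weights are unknown, the company must learn from its own campaigns, which is the OIM problem.

What can be learned depends on what a campaign reveals. Li, Kong, Tang, Li and Chen [14] gave the first $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret bound under LT. Their learner sees the active set after every diffusion step. It therefore knows which in-neighbors of a node were active before that node was, and estimation becomes linear regression. They distinguish this feedback from *partial* node-level feedback, where only the final active set is seen. The latter is what a survey taken after the campaign provides.

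Without activation times, cause and effect are confounded. If two adjacent users are both active, either may have influenced the other, and the regression is biased. Ignoring the model and treating each set of $K$ seeds as an arm gives regret $\tilde O(n\sqrt{n^KT})$.

We show that timestamps are unnecessary. For each node, we derive two equations that involve only its incoming and outgoing weights and the laws of final sets. We prove that they determine its outgoing weights, however many cycles pass through it (Theorem 1). The same inequality gives a polynomial-time estimator (Theorem 2). After a short estimation phase, an optimistic algorithm that observes only rewards attains $\tilde O(\sqrt T)$ regret (Theorem 3). On acyclic graphs, the estimation phase can also be run on rewards alone (Theorem 4).

**Related Work.** Regret of order $\sqrt T$ is known under the independent cascade (IC) model with edge-level feedback [19, 20]. With timed node-level feedback it is known for LT [14] and IC [21]. Both of the latter algorithms use a *pair oracle*, which optimizes over seeds and weights jointly. Zhang et al. [21] assume, as we do, that a node stays inactive with probability at least $\gamma$ when all its in-neighbors are active. Greedy methods for submodular bandits need only rewards and give $\tilde O(T^{2/3})$ regret against a $1-1/e$ fraction of the optimum [16, 17]. Our bounds hold for the ratio of any oracle, including an exact one.

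In network inference, Amin, Heidari and Kearns [2] introduced learning from final sets and gave algorithms for trees. Hoffmann and Caramanis [10] treat trees and bounded-degree graphs when times are noisy or absent. Narasimhan, Parkes and Singer [15] prove PAC bounds for predicting influence under a fixed seed distribution. Kagan, Levina and Zhu [11] characterize identifiability of threshold models from timed cascades, with weights bounded away from the boundary of the parameter space. We know of no earlier polynomial guarantee for recovering LT weights from final sets on general graphs.

We borrow several tools. Kumar, Borkar and Karamchandani [13] used the Markov chain tree theorem to locate the source of a cascade. Our positivity argument is a form of Doyle and Steiner's theorem that commute times of non-reversible chains are squared Euclidean distances [7]. Lemma 5 uses the boosting scheme of [9, 18], and our short candidate list is the $\ell_1$ confidence ball of [5]. The acyclic estimator resembles Gupta and Hsu's method for Markov chain choice models [8].

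## 2 Setting

Let $G=(V,E)$ be a directed graph without self-loops, with $n\ge2$ nodes and $m\ge 1$ edges. The weight of $u$ on $v$ is $w_{uv}$, which is zero if $(u,v)\notin E$. Write $w(A,v)=\sum_{u\in A}w_{uv}$, and $x(A)=\sum_{u\in A}x_u$ for a vector $x$ indexed by nodes. Let $\mathbf 1_A$ be the indicator vector of $A$ and $e_u=\mathbf 1_{\{u\}}$. Define
$$\mathcal W_\gamma=\{w\in\mathbb R_{\ge0}^E:\ w(V,v)\le1-\gamma\ \text{ for all }v\}.$$
Thus $\mathcal W_0$ is the usual LT parameter space. Except in Section 4 and Appendix B, the true vector $w$ lies in $\mathcal W_\gamma$ for a known $\gamma\in(0,1)$. Zero weights are allowed, so an unknown graph is covered by taking $G$ complete.

We use the live-edge form of the model [12]. Independently, each node $v$ picks $u$ as its *parent* with probability $w_{uv}$, and has no parent with the remaining probability. The *chain* of $v$ consists of $v$, its parent, the parent of that node, and so on. The final set $A_S$ of a seed set $S$ consists of the nodes whose chain meets $S$. Let $\nu_S$ be its law, abbreviated to $A_u$ and $\nu_u$ when $S=\{u\}$. The influence spread is $r(S,w)=\mathbb E|A_S|$, and $\mathrm{Opt}_w=\max_{|S|\le K}r(S,w)$.

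An $(\alpha,\beta)$-approximation $\mathtt{Oracle}$ takes $w'\in\mathcal W_0$ and returns at most $K$ seeds. With probability at least $\beta$, their spread under $w'$ is at least $\alpha\,\mathrm{Opt}_{w'}$.

In round $t$ the learner chooses $S_t$ with $|S_t|\le K$, and a fresh cascade is drawn. Under *final-set feedback* it sees only $A_{S_t}$. Under *bandit feedback* it sees only $y_t=|A_{S_t}|$. The scaled regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\,\mathrm{Opt}_w-r(S_t,w)\big).$$
The notation $\tilde O$ hides logarithmic factors in all parameters. Running time counts arithmetic operations and oracle calls.

## 3 The Final-UCB Algorithm

We first describe what final sets reveal about one node $z$. Let $p_u=w_{uz}$ and $q_u=w_{zu}$ be its incoming and outgoing weights. Define $p'$ and $q'$ likewise for a candidate $w'\in\mathcal W_\gamma$. With all laws taken under the true $w$, consider the residuals
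$$D_z(A)=\nu_z(A)\,p'(A)-\sum_{u\ne z}q'_u\,\nu_u(A)\qquad(A\ni z),$$
$$J_z=\sum_{u\ne z}q'_u\,\mathbb E\left[\frac{\mathbb 1\{z\notin A_u\}}{1-p'(A_u)}\,\mathbf 1_{A_u}\right]-\mathbb E\,\mathbf 1_{A_z\setminus\{z\}}\ \in\mathbb R^{V\setminus\{z\}}.$$

Both vanish at $w'=w$. The equation $D_z=0$ is a balance equation for the source of a cascade, given its final set. The equation $J_z=0$ splits the cascade of $z$ into the cascades of its children, and the denominator corrects for observing these only when they miss $z$.

Put $\xi=p'-p$ and $\eta=q'-q$. Let $A_u^z$ be the set of nodes whose chain reaches $u$ without first visiting $z$. Define
$$\mathcal E_z=\sum_{u\ne z}q'_u\,\mathbb E\frac{\xi(A_u^z)^2}{1-p'(A_u^z)},\qquad \mathcal H_z=\sum_{u\ne z}\mathbb P(z\in A_u)\,\eta_u^2 .$$
Let $w_{\min}$ be the least true edge weight, and let $\kappa=\min\{1,\|w'-w\|_2/w_{\min}\}$, with $\kappa=1$ if $w_{\min}=0$. The next lemma says that when the balance equation holds, $J_z$ correlates with the error.

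**Lemma 1.** *For all $w,w'\in\mathcal W_\gamma$ and all $z$,*
$$\langle\xi,J_z\rangle\ \ge\ \mathcal E_z+\tfrac12\mathcal H_z-\frac{3n\kappa}{\gamma}\|D_z\|_1 .$$

Algorithm 1 begins by computing an estimate $\hat w$ with $\|\hat w-w\|_2\le\varepsilon$, which this lemma makes possible. It then replaces $r(S,\cdot)$ by its Taylor polynomial of degree $d$ at $\hat w$:
$$\tilde r(S,w')=\phi_0(S)+\langle\phi(S),\psi(w')\rangle .$$
Here $\psi(w')\in\mathbb R^k$ lists the monomials of degrees $1,\dots,d$ in $(w'-\hat w)/\varepsilon$, so $k\le dm^d$. What remains is a slightly misspecified linear bandit.

> **Algorithm 1: Final-UCB**
>
> 1. Run an estimator from Theorem 2 with accuracy $\varepsilon$ and $\delta=1/T$ to obtain $\hat w$.
> 2. In each remaining round $t$, with $s$ ranging over the earlier rounds of this step:
>    - Set $M_t=I+\sum_s\phi(S_s)\phi(S_s)^\top$.
>    - Form a finite list $\mathcal L_t\subseteq\mathcal W_0$ of weight vectors that fit the rewards $y_s$.
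>    - Compute $S_{w'}=\mathtt{Oracle}(w')$ for each $w'\in\mathcal L_t$.
>    - Play the set $S_{w'}$ with the largest $\tilde r(S_{w'},w')$, and record $y_t$.

Appendix A.4 specifies $d$, $\varepsilon$ and the lists.

### 3.1 Regret Analysis

The analysis rests on the following property of the LT model.

**Theorem 1 (Final sets determine the weights).** *On any directed graph, let $w,w'\in\mathcal W_\gamma$ have single-seed laws $\nu_u$ and $\nu'_u$. Then*
$$\|w-w'\|_\infty\le\frac{6n^{3/2}}{\gamma^2}\max_{u\in V}\|\nu_u-\nu'_u\|_1^{1/2}.$$

A *sample* is a pair $(c,A_c)$ with $c$ uniform in $V$. It costs one round.

**Theorem 2.** *For $\varepsilon,\delta\in(0,1)$, one can find $\hat w\in\mathcal W_\gamma$ with $\|\hat w-w\|_2\le\varepsilon$, with probability at least $1-\delta$, using:*

*(a) $\tilde O(m^3n^8\gamma^{-8}\varepsilon^{-4})$ samples;*

*(b) $\mathrm{poly}(n,1/\gamma,1/\varepsilon,\log(1/\delta))$ samples and time;*

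*(c) $\tilde O(\mathrm{poly}(n/\gamma)\,\varepsilon^{-2})$ samples and time, if $w_{\min}\ge\gamma$.*

**Theorem 3.** *Consider final-set feedback on any directed graph, with any $K\ge1$ and any $(\alpha,\beta)$-approximation $\mathtt{Oracle}$.*

*(a) For every $w\in\mathcal W_\gamma$, Final-UCB with $d=4$ has*
$$R(T)=\tilde O\big(nm^{5/2}\sqrt T+m^5n^{10}\gamma^{-8}\,T^{2/5}\big).$$

*(b) If also $w_{\min}\ge\gamma$, Final-UCB with $d=1$ has $R(T)=\tilde O(\mathrm{poly}(n/\gamma)\sqrt T)$. It makes at most $2m$ oracle calls per round and runs in time $\mathrm{poly}(n,1/\gamma,T)$.*

The lists in part (a) may be exponentially long. The proofs are in Appendix A.

## 4 Bandit Feedback on Acyclic Graphs

Final-UCB uses the identities of active nodes only in its first step. Without cycles, that step can work from the spreads of singletons and pairs.

**Theorem 4.** *Let $G$ be a known acyclic graph and let $K\ge2$. With the estimator of Appendix B, Final-UCB uses only bandit feedback, and for every $w\in\mathcal W_0$,*
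$$R(T)=\tilde O\big(nm^{5/2}\sqrt T+mn^9\,T^{1/5}\big).$$

The case $K=1$ is an ordinary bandit with $n$ arms.

## 5 Conclusion

On arbitrary directed graphs with inverse-polynomial slack, final sets suffice both for polynomial-time recovery of LT weights and for $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret. Three questions remain open. Can the slack be removed from the regret bound? Does bandit feedback suffice on graphs with cycles? Can Theorem 3(b) dispense with the lower bound on the weights?

## A Analysis and Discussions of Final-UCB

### A.1 Proof of Lemma 1

**Forests.** For $A\subseteq V$, let $L_A=L_A(w)$ be the matrix indexed by $A$ with
$$(L_Af)(u)=\sum_{v\in A}w_{vu}\big(f(u)-f(v)\big).$$
For $\emptyset\ne S\subseteq A$, we have $A_S=A$ exactly when the parents of $A\setminus S$ form a forest on $A$ rooted at $S$, and no node outside $A$ has its parent in $A$. Write $Y[U]$ for the principal submatrix of $Y$ on $U$. By Lemma 6,
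$$\nu_S(A)=\det L_A[A\setminus S]\ \prod_{v\notin A}\big(1-w(A,v)\big).\tag{1}$$
Since $L_A\mathbf 1=0$, all rows of the adjugate of $L_A$ equal $(\det L_A[A\setminus\{u\}])_{u\in A}$, and the adjugate annihilates $L_A$. Hence
$$\sum_{u\in A}\nu_u(A)\,L_A(u,\cdot)=0.\tag{2}$$
Column $z$ of (2) says that $D_z=0$ at $w'=w$. For a general candidate, therefore,
$$D_z(A)=\nu_z(A)\,\xi(A)-\sum_{u\ne z}\eta_u\nu_u(A).\tag{3}$$

Suppose $\nu_z(A)>0$. Let $\Gamma$ be the inverse of $L_A[A\setminus\{z\}]$, padded with a zero row and column at $z$, and put $\mu_u=\nu_u(A)/\nu_z(A)$. Then
$$L_A\Gamma=I-e_z\mu^\top,\qquad \Gamma_{uu}=\frac{\nu_{\{u,z\}}(A)}{\nu_z(A)}\quad(u\ne z).\tag{4}$$
For the first identity, $L_A\Gamma-I$ vanishes outside row $z$, and (2) determines that row. The second is Cramer's rule.

**Deleting a node.** For $u\ne z$, the set $A_{\{u,z\}}$ is the disjoint union of $A_u^z$ and $A_z^u$. These sets do not depend on the parents of $u$ and $z$. If the parent of $z$ lies in $A_u^z$, then $A_u=A_{\{u,z\}}$. Otherwise $A_u=A_u^z$. Thus
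$$\nu_u(A)=\mathbb P(A_u^z=A)\big(1-w(A,z)\big)\quad(z\notin A),\qquad \mathbb P(z\in A_u)=\mathbb E\,p(A_u^z).\tag{5}$$

Define $Q(v,u)=\mathbb P(v\in A_u^z)$ for $u,v\ne z$. The set $A_z\setminus\{z\}$ is the disjoint union of the sets $A_u^z$ over the children $u$ of $z$, so $\mathbb E\mathbf 1_{A_z\setminus\{z\}}=Qq$. Together with (5), this gives
$$J_z=Q\eta+\tau,\qquad \tau=\sum_{u\ne z}q'_u\,\mathbb E\left[\frac{\xi(A_u^z)}{1-p'(A_u^z)}\mathbf 1_{A_u^z}\right].\tag{6}$$
In particular $J_z=0$ at $w'=w$. By definition and by Cauchy–Schwarz,
$$\langle\xi,\tau\rangle=\mathcal E_z,\qquad\|\tau\|_\infty^2\le n\mathcal E_z/\gamma.\tag{7}$$

It remains to bound $\xi^\top Q\eta$ from below. We first treat the case where $\eta$ is supported on edges of positive weight.

**Lemma 2.** *Let $w\in\mathcal W_{\gamma'}$ for some $\gamma'>0$. Let $\xi,\eta$ be any real vectors vanishing at $z$, with $\eta_u=0$ whenever $q_u=0$, and define $D_z$ by (3). Then*
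$$\xi^\top Q\eta\ \ge\ \tfrac12\mathcal H_z-\|D_z\|_1\sum_{u:\,q_u>0}\frac{|\eta_u|}{\min\{q_u,\gamma'\}}.$$

*Proof.* **Step 1: a quadratic form for each final set.** We have
$$\xi^\top Q\eta=\sum_{u\ne z}\eta_u\big(\mathbb E\,\xi(A_{\{u,z\}})-\mathbb E\,\xi(A_z^u)\big).$$
Apply (5) with the roles of the nodes exchanged, then (3), then (5) again:
$$\mathbb E\,\xi(A_z^u)=\sum_{A\ni z,\ A\not\ni u}\frac{\nu_z(A)\xi(A)}{1-w(A,u)}=\sum_{A\ni z,\ A\not\ni u}\frac{D_z(A)}{1-w(A,u)}+\sum_{v\ne u,z}\eta_v\,\mathbb P(z\in A_v^u).$$
Multiply by $\eta_u$ and sum over $u$. The double sum can be symmetrized, because
$$\mathbb P(z\in A_v^u)+\mathbb P(z\in A_u^v)=\mathbb P(z\in A_{\{u,v\}}).$$
Let $N_A$ be the symmetric matrix on $A$ with zero diagonal and off-diagonal entries $\nu_{\{u,v\}}(A)$. Let $x=x_A\in\mathbb R^A$ have $x_z=-\xi(A)$ and $x_u=\eta_u$ otherwise. We obtain
$$\xi^\top Q\eta=\sum_{A\ni z}\left(-\tfrac12x^\top N_Ax-D_z(A)\sum_{u\notin A}\frac{\eta_u}{1-w(A,u)}\right).\tag{8}$$

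**Step 2: sets with $\nu_z(A)=0$.** Suppose that $\nu_S(A)>0$, that $z\in A$, and that every $u\in S\setminus\{z\}$ has $q_u>0$. In a forest on $A$ rooted at $S$, remove any parent of $z$ and make $z$ the parent of the other roots. This shows that $\nu_z(A)>0$.

Hence, if $\nu_z(A)=0$, then $x^\top N_Ax$, $D_z(A)$ and every $\eta_u\nu_u(A)$ vanish. Such sets contribute neither to (8) nor to $\mathcal H_z=\sum_{A\ni z}\sum_u\nu_u(A)\eta_u^2$.

**Step 3: sets with $\nu_z(A)>0$.** For $\epsilon>0$, the matrix $L_A+\epsilon e_ze_z^\top$ has determinant $\epsilon\det L_A[A\setminus\{z\}]$. By (4), its inverse is $\Gamma+\epsilon^{-1}\mathbf 1\mu^\top$. Apply Jacobi's identity (Lemma 6) to a pair $\{u,v\}$ and let $\epsilon\to0$. By (1),
$$\frac{N_A(u,v)}{\nu_z(A)}=\mu_u\Gamma_{vv}+\mu_v\Gamma_{uu}-\mu_u\Gamma_{uv}-\mu_v\Gamma_{vu}.$$
This also holds for $u=v$. Put $f=\Gamma x$. Then $f(z)=0$, and $(L_Af)(u)=\eta_u$ for $u\ne z$. Since $\nu_z(A)\,\mu^\top x=-D_z(A)$,
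$$-\tfrac12x^\top N_Ax=D_z(A)\sum_{u\in A}\eta_u\Gamma_{uu}+\sum_{u\in A}\nu_u(A)f(u)(L_Af)(u).\tag{9}$$
By (2), $\sum_u\nu_u(A)(L_Af^2)(u)=0$. Subtracting half of this expression shows that the last sum in (9) equals
$$\tfrac12\sum_{u\in A}\nu_u(A)\sum_{v\in A}w_{vu}\big(f(u)-f(v)\big)^2\ \ge\ \tfrac12\sum_{u\ne z}\nu_u(A)\,\eta_u^2 .$$
The inequality is Cauchy–Schwarz, using $w(A,u)\le1$. Summed over $A\ni z$, the right side is $\frac12\mathcal H_z$.

Finally, $\nu_z(A)\ge q_u\nu_{\{u,z\}}(A)$, so $\Gamma_{uu}\le1/q_u$ by (4). Also $1-w(A,u)\ge\gamma'$. These two bounds control the coefficients of $D_z(A)$ in (8) and (9). ∎

To handle small or zero $q_u$, we increase the weights at $z$. Put $s=\gamma/2$. Let $\bar w$ agree with $w$ except that $\bar p=p+sp'$ and $\bar q=q+sq'$. Then $\bar w\in\mathcal W_{\gamma/2}$. Define $\bar D_z$ by (3), with the same $\xi,\eta$ and the laws of $\bar w$.

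**Lemma 3.** $\|\bar D_z\|_1\le(1+s)\|D_z\|_1$.

*Proof.* Splitting $\xi(A_z)$ over the children of $z$, and using the description of $A_u$ before (5), gives for every set function $g$
$$\sum_{A\ni z}D_z(A)g(A)=\sum_{u\ne z}\mathbb E\Big[\big(q_u\,\xi(A_u^z)-\eta_u\,p(A_u^z)\big)\,g(A_{\{u,z\}})\Big].\tag{10}$$
The same formula holds under $\bar w$. Since $\bar p=(1+s)p+s\xi$ and $\bar q=(1+s)q+s\eta$, the factor in front of $g$ is multiplied by exactly $1+s$.

The right side of (10) does not involve the parent of $z$. Couple the other parents by drawing them under $w$, and then letting each parentless $v\ne z$ adopt $z$ with probability $sq'_v/(1-w(V,v))$. This leaves $A_u^z$ unchanged.

Condition on $A_{\{u,z\}}=A$ and on the parents of the nodes in $A$, which determine $A_u^z$. The remaining parents are independent, each conditioned only on avoiding $A$. The new final set adds to $A$ the outside nodes whose chain ended at an adopting node. Its conditional law $\Pi(A,\cdot)$ therefore depends only on $A$, and not on $u$ or $A_u^z$. Thus $\bar D_z=(1+s)D_z\Pi$, and a Markov kernel does not increase the $\ell_1$ norm. ∎

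*Proof of Lemma 1.* Apply Lemma 2 to $\bar w$ with $\gamma'=s$. The matrix $Q$ is unchanged, and by (5) the quantity $\mathcal H_z$ can only increase. If $\eta_u\ne0$, then $\bar q_u\ge\max\{s|\eta_u|,w_{\min}\}$ and $|\eta_u|\le\kappa$. Hence $|\eta_u|/\min\{\bar q_u,s\}\le2\kappa/\gamma$. By Lemma 3,
$$\xi^\top Q\eta\ge\tfrac12\mathcal H_z-\frac{3n\kappa}\gamma\|D_z\|_1 .$$
Now use (6) and (7). ∎

### A.2 Proof of Theorem 1

**Lemma 4.** $\|\eta\|_\infty\le(2/\gamma)\|Q\eta\|_\infty$.

*Proof.* Let $P(u,v)=w_{vu}$ for $u,v\ne z$. Take a function $f$ on $V\setminus\{z\}$, and give it the value zero at $z$ and at "no parent". Follow the chain of $v$ until it stops, reaches $z$ or repeats a node. Over the distinct nodes $u\ne z$ visited, the sum of $f(u)-f(\text{parent of }u)$ telescopes. It equals $f(v)-f(v')$ if the walk ends by repeating $v'$, and $f(v)$ otherwise.

The event that $u$ is visited is independent of the parent of $u$. Taking expectations gives $Q(I-P)=I-H$, where $H(v,v')$ is the probability of ending by repeating $v'$. A repeat requires $v$ to have a parent, so each row of $H$ sums to at most $1-\gamma$. Thus $Q^{-1}=(I-P)(I-H)^{-1}$ has $\ell_\infty$ operator norm at most $2/\gamma$. ∎

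*Proof of Theorem 1.* Let $\epsilon=\max_u\|\nu_u-\nu'_u\|_1\le2$ and fix $z$. Both residuals of $w'$ would vanish if computed from the laws $\nu'_u$. Hence $\|J_z\|_\infty\le n\epsilon/\gamma$ and $\|D_z\|_1\le n\epsilon$. Since $\|\xi\|_1\le2$, Lemma 1 gives
$$\mathcal E_z\le(2n+3n^2)\epsilon/\gamma\le4n^2\epsilon/\gamma.$$
By Lemma 4, (6) and (7),
$$\|\eta\|_\infty\le\frac2\gamma\left(\frac{n\epsilon}\gamma+\frac{2n^{3/2}\sqrt\epsilon}\gamma\right)\le\frac{6n^{3/2}\sqrt\epsilon}{\gamma^2}.$$
Every edge leaves some node $z$, so the theorem follows. ∎

### A.3 Proof of Theorem 2

**Part (a).** The parents under $w$ and $w'$ can be coupled to agree except with probability $\|w-w'\|_1$. Hence
$$\|\nu_S-\nu'_S\|_1\le2\|w-w'\|_1,\qquad|r(S,w)-r(S,w')|\le n\|w-w'\|_1.\tag{11}$$
Put $\epsilon=\varepsilon^2\gamma^4/(36mn^4)$. Apply Lemma 7 to the sample laws of the grid points of $\mathcal W_\gamma$ with mesh $\epsilon/(12m)$. By (11), one of these laws is within $\epsilon/6$ of the true one. So $\tilde O(m/\epsilon^2)$ samples yield a law within $\epsilon$ of the true one. Each of its single-seed laws is then within $n\epsilon$, and Theorem 1 gives $\|\hat w-w\|_2\le\varepsilon$.

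**Parts (b) and (c).** The balance equation has exponentially many constraints. To enforce them, we first learn to guess the source of a cascade. For a sample $(c,A)$, let $\pi_A$ be the conditional law of $c$ given $A$. By (2), $L_A^\top\pi_A=0$.

**Lemma 5.** *For $\varepsilon_0\in(0,1)$, using $\mathrm{poly}(n/\varepsilon_0)$ samples and time, one can construct probability vectors $\tilde\pi_A$ on $A$, each computable in time $\mathrm{poly}(n/\varepsilon_0)$, such that $\mathbb E\|\tilde\pi_A-\pi_A\|_2^2\le\varepsilon_0$ with probability at least $0.9$.*

*Proof.* We first show that approximate stationarity suffices. Use (4) with the true source $c$ in place of $z$. The vector $y=\Gamma^\top L_A^\top\tilde\pi_A$ differs from $\tilde\pi_A$ by a multiple of $\pi_A$, so $\tilde\pi_A-\pi_A=y-y(A)\pi_A$.

The matrix $\Gamma$ is the Green's function of the chain with generator $-L_A$ killed at $c$, so $0\le\Gamma_{vu}\le\Gamma_{uu}$. Therefore
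$$\|\tilde\pi_A-\pi_A\|_1\le2\,\|L_A^\top\tilde\pi_A\|_1\operatorname{tr}\Gamma .$$
By (4), $\mathbb E\operatorname{tr}\Gamma\le\frac1n\sum_c\sum_{u\ne c}\sum_A\nu_{\{u,c\}}(A)\le n$. A difference $x$ of probability vectors satisfies $\|x\|_2^2\le\sqrt{2\|x\|_1}$. Cauchy–Schwarz now gives
$$\mathbb E\|\tilde\pi_A-\pi_A\|_2^2\le2n^{3/4}\big(\mathbb E\|L_A^\top\tilde\pi_A\|_2^2\big)^{1/4}.\tag{12}$$

Write $L_A=\sum_{e\in E}w_eL_A^e$, where the matrices $L_A^e$ are known and have operator norm at most $\sqrt2$. Define
$$\varphi_{ee'}(A)=L_A^e(L_A^{e'})^\top\tilde\pi_A,\qquad C_{ee'}=\mathbb E\langle\tilde\pi_A-e_c,\varphi_{ee'}(A)\rangle=\mathbb E\langle\tilde\pi_A-\pi_A,\varphi_{ee'}(A)\rangle .$$
Then $\|\varphi_{ee'}\|_2\le2$ and $\mathbb E\|L_A^\top\tilde\pi_A\|_2^2=\sum_{e,e'}w_ew_{e'}C_{ee'}$.

Put $\iota=\varepsilon_0^4/(48n^5)$ and start with $\tilde\pi_A$ uniform. In each iteration, estimate every $C_{ee'}$ to within $\iota$ from fresh samples.

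- If all estimates are at most $2\iota$, stop. Then $\mathbb E\|L_A^\top\tilde\pi_A\|_2^2\le3\iota n^2$, and (12) gives the claim.
- Otherwise we have found a pair with $C_{ee'}\ge\iota$. Replace $\tilde\pi_A$ by the Euclidean projection of $\tilde\pi_A-\frac\iota4\varphi_{ee'}(A)$ onto the simplex on $A$.

An update lowers $\mathbb E\|\tilde\pi_A-\pi_A\|_2^2$ by at least $\iota^2/4$, so there are at most $8/\iota^2$ updates. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $0.9$. To evaluate $\tilde\pi_A$, replay the list of updates on $A$. ∎

Fix such a $\tilde\pi$. Let $X_z(v,u)=\mathbb P(v\in A_u)$ for $u,v\ne z$. For $h\in\mathbb R^E$, write $h_z^{\rm in}=(h_{uz})_{u}$ and $h_z^{\rm out}=(h_{zu})_u$. Define a vector field $\Phi$ on $\mathcal W_\gamma$ by
$$\langle\Phi(w'),h\rangle=\sum_z\Big\langle X_zh_z^{\rm out}+\frac{n^2}\gamma h_z^{\rm in},\,J_z\Big\rangle+\Lambda\,\mathbb E\big\langle L_A(w')^\top e_c,\ L_A(h)^\top\tilde\pi_A\big\rangle .\tag{13}$$
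Each of $X_z$, $J_z$ and the last term is the mean of a known bounded function of one sample. Two independent samples therefore give an unbiased estimate of $\Phi(w')$ of norm at most $B=\mathrm{poly}(n,1/\gamma,\Lambda)$.

We show that $\Phi(w')$ correlates with $\Delta=w'-w$. Put $\tau'=(X_z-Q)\eta$. Since $0\le X_z(v,u)-Q(v,u)\le\mathbb P(z\in A_u)$, we have $\|\tau'\|_2^2\le n^2\mathcal H_z$. Let $c_0=\gamma^2/(8n)$. By (6), (7) and Lemma 4,
$$\langle X_z\eta,J_z\rangle=\langle Q\eta+\tau',Q\eta+\tau\rangle\ge\tfrac12\big(\|Q\eta\|_2^2-\|\tau\|_2^2-\|\tau'\|_2^2\big)\ge c_0\|\eta\|_2^2-\frac{n^2}{2\gamma}(\mathcal E_z+\mathcal H_z).$$

Let $\sigma^2=\mathbb E\|L_A(\Delta)^\top\pi_A\|_2^2$. By (3),
$$\sum_z\|D_z\|_1=n\,\mathbb E\|L_A(\Delta)^\top\pi_A\|_1\le n^{3/2}\sigma.$$
By Lemma 1, the first sum in (13) at $h=\Delta$ is thus at least $c_0\|\Delta\|_2^2-C_0\kappa\sigma$, where $C_0=3n^{9/2}/\gamma^2$.

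The squared Frobenius norm of $L_A(\Delta)$ is at most $n\|\Delta\|_2^2$. So the expectation in (13) equals
$$\mathbb E\langle L_A(\Delta)^\top\pi_A,L_A(\Delta)^\top\tilde\pi_A\rangle\ge\tfrac12\sigma^2-\tfrac12n\varepsilon_0\|\Delta\|_2^2 .$$
For a parameter $a\in(0,1)$, choose $\Lambda=2C_0^2/(c_0a^2)$ and $\varepsilon_0=c_0/(2n\Lambda)$. Minimizing over $\sigma$ gives
$$\langle\Phi(w'),\Delta\rangle\ge\frac{c_0}4\big(3\|\Delta\|_2^2-a^2\kappa^2\big)\ge\frac{c_0}2\big(\|\Delta\|_2^2-b^2\big).\tag{14}$$
Here we may take $b=a$ always, and $b=0$ if $a\le w_{\min}$.

Start at any $w^1\in\mathcal W_\gamma$. Obtain $w^{j+1}$ by subtracting $2/(c_0(j+1))$ times a fresh estimate of $\Phi(w^j)$ and projecting onto $\mathcal W_\gamma$. By (14), the quantity $d_j=\mathbb E\|w^j-w\|_2^2-b^2$ satisfies
$$d_{j+1}\le\frac{j-1}{j+1}\,d_j+\frac{4B^2}{c_0^2(j+1)^2}.$$
By induction, $d_{j+1}\le4B^2/(c_0^2j)$.

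Take $a=\varepsilon/15$ for part (b) and $a=\gamma$ for part (c), and run $\lceil900B^2/(c_0\varepsilon)^2\rceil$ steps. By Markov's inequality and Lemma 5, the output is within $\varepsilon/3$ of $w$ with probability at least $0.8$. Repeat the whole procedure $O(\log(2/\delta))$ times, and return an output that is within $2\varepsilon/3$ of more than half of the outputs. In part (c), neither $B$ nor $\varepsilon_0$ depends on $\varepsilon$. ∎

### A.4 Proof of the Regret

**Taylor expansion.** Put $h=w'-\hat w$. The law of the parent of $v$ under $w'$ is its law under $\hat w$ plus $\sum_uh_{uv}(\delta_u-\delta_{\rm none})$, where $\delta$ denotes a point mass. Expand the product of these laws. The coefficient of a degree-$j$ monomial of $r(S,\hat w+h)$ is then an expected alternating sum of $2^j$ cascade sizes, so its absolute value is at most $2^jn$. The terms of degree $j$ total at most $n(2\|h\|_1)^j/j!$ in absolute value.

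Define $\lambda$ by $n(2\lambda)^{d+1}=T^{-1/2}$, and put $\zeta=2T^{-1/2}$. Then
$$|r(S,w')-\tilde r(S,w')|\le\zeta/2\qquad\text{whenever }\|w'-\hat w\|_1\le\lambda.\tag{15}$$
In part (b), the coefficients are estimated by simulation when the oracle first returns $S$. With $\tilde O(n^2T)$ simulations per coefficient, (15) holds with $\zeta$ in place of $\zeta/2$ for all returned sets, with probability at least $1-1/T$.

**Valid lists.** Fix $\rho\ge n$. Call $\mathcal L_t$ *valid* if:

1. Every $w'\in\mathcal L_t$ has $\|w'-\hat w\|_1\le\lambda$, and $r(S,w')-r(S,w)\le\rho\|\phi(S)\|_{M_t^{-1}}+2\zeta$ for every returned set $S$.
2. Some $w'\in\mathcal L_t$ has $\mathrm{Opt}_{w'}\ge\mathrm{Opt}_w-\zeta$.

Suppose that, with probability at least $1-3/T$, the estimates are accurate and all lists are valid. If a list is empty, the learner plays arbitrarily. Let $Y_t=\max_{w'\in\mathcal L_t}r(S_{w'},w')$, with $Y_t=0$ for an empty list.

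The list is fixed before the oracle is called, so condition 2 gives $\mathbb EY_t\ge\alpha\beta\,\mathrm{Opt}_w-\zeta-3n/T$. On the good event, the selection rule and condition 1 give
$$Y_t-r(S_t,w)\le\rho\min\{1,\|\phi(S_t)\|_{M_t^{-1}}\}+4\zeta .$$
If estimation takes $N$ rounds, Lemma 8 and Cauchy–Schwarz yield
$$R(T)\le nN+\tilde O\big(\rho\sqrt{kT}\big).\tag{16}$$
It remains to construct valid lists.

*Proof of Theorem 3(a).* Take $d=4$ and $\varepsilon=\lambda/(2\sqrt m)$. Let $\mathcal F$ consist of the grid points of $\mathcal W_0$, with mesh $\varepsilon/(mnT)$, that lie within Euclidean distance $2\varepsilon$ of $\hat w$. Then $\log|\mathcal F|=\tilde O(m)$. Rounding $w$ down gives $w^\circ\in\mathcal F$, whose spreads are within $1/T$ of those of $w$ by (11).

Write $y_s=\tilde r(S_s,w^\circ)+\epsilon_s+b_s$. Here $|b_s|\le\zeta$, and $\epsilon_s$ is conditionally centered and lies in an interval of length $n$. Put $g_s(w')=\langle\phi(S_s),\psi(w')-\psi(w^\circ)\rangle$. By Hoeffding's lemma and the maximal inequality for supermartingales, with probability at least $1-1/T$,
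$$\sum_{s<t}\epsilon_sg_s(w')\le\tfrac18\sum_{s<t}g_s(w')^2+n^2\log(T|\mathcal F|)\qquad\text{for all }t\text{ and all }w'\in\mathcal F.$$

Let $\check w_t$ minimize $\sum_{s<t}(y_s-\tilde r(S_s,w'))^2$ over $\mathcal F$. At $\check w_t$ we have $\sum g_s^2\le2\sum(\epsilon_s+b_s)g_s$. Using $b_sg_s\le g_s^2/8+2\zeta^2$, we get
$$\sum_{s<t} g_s(\check w_t)^2\le4n^2\log(T|\mathcal F|)+32.$$
On $\mathcal F$ we also have $\|\psi\|_2^2\le\sum_{j=1}^44^j=340$. Hence
$$\|\psi(\check w_t)-\psi(w^\circ)\|_{M_t}^2\le\rho_0^2:=4n^2\log(T|\mathcal F|)+1400 .$$

Set
$$\mathcal L_t=\{w'\in\mathcal F:\|\psi(w')-\psi(\check w_t)\|_{M_t}\le\rho_0\}.$$
This list contains $w^\circ$, and by (15) it is valid with $\rho=2\rho_0=\tilde O(n\sqrt m)$. We have $k=O(m^4)$ and $\varepsilon^{-4}=O(m^2n^{4/5}T^{2/5})$. Theorem 2(a) and (16) give the stated bound. ∎

*Proof of Theorem 3(b).* Take $d=1$, so that $k=m$ and $\|\psi(w)\|_2\le1$. Let
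$$\hat\psi_t=M_t^{-1}\sum_{s<t}\phi(S_s)\big(y_s-\phi_0(S_s)\big).$$
In $\|\hat\psi_t-\psi(w)\|_{M_t}$, regularization contributes at most $1$, and misspecification at most $\zeta\sqrt T=2$. Lemma 8 bounds the noise. Thus, with probability at least $1-1/T$, for all $t$,
$$\|\hat\psi_t-\psi(w)\|_{M_t}\le\rho_0:=n\sqrt{m\log(1+4n^2T)}+3 .$$

Put $\rho=2\sqrt m\,\rho_0$ and $\varepsilon=\min\{\gamma,\lambda\}/(2\sqrt m\,\rho)$. Let $\mathcal L_t$ consist of those of the $2m$ points
$$\hat w+\varepsilon\big(\hat\psi_t\pm\sqrt m\,\rho_0M_t^{-1/2}e_i\big),\qquad i=1,\dots,m,$$
that lie in $\mathcal W_0$. Each of the $2m$ points satisfies $\|\psi(w')-\psi(w)\|_{M_t}\le\rho$, and so $\|w'-w\|_1\le\min\{\gamma,\lambda\}/2$. Since $w\in\mathcal W_\gamma$ and $w_{\min}\ge\gamma$, they all lie in $\mathcal W_0$. Condition 1 follows.

Their convex hull contains $w$, because $\|x\|_1\le\sqrt m\|x\|_2$ on $\mathbb R^m$. The exact Taylor polynomial of an optimal seed set is affine, so at one of these points it is at least its value at $w$. By (15), condition 2 holds.

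Finally, $\varepsilon^{-2}=\tilde O(\mathrm{poly}(n/\gamma)\sqrt T)$. Theorem 2(c) and (16) complete the proof. ∎

### A.5 Discussions

**The slack.** Weight recovery must depend polynomially on $1/\gamma$. On a bidirected cycle with $n\ge3$, put weight $1-\gamma$ on either the clockwise or the counterclockwise edges, and zero on the others. Under both choices, any nonempty seed set activates all of $V$ with probability at least $1-n\gamma$. Distinguishing them therefore takes $\Omega(1/(n\gamma))$ cascades, and is impossible at $\gamma=0$. On the other hand, $\mathcal W_\gamma$ has a $(1-\gamma)^m\ge1-m\gamma$ fraction of the volume of $\mathcal W_0$.

**The rates.** With $K=1$, two disjoint edges form a two-armed Bernoulli bandit. So the order $\sqrt T$ is optimal for an exact oracle [3]. The polynomial factors are not claimed to be tight, and those in Theorems 2(b), 2(c) and 3(b) have high degree.

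## B Proof of Theorem 4

Let $X(v,u)=\mathbb P(v\in A_u)$ and $P(v,u)=w_{uv}$ for $u,v\in V$. Since $G$ is acyclic, conditioning on the parent of $v$ gives $X=I+PX$. Thus $P=I-X^{-1}$, and $X^{-1}$ has $\ell_\infty$ operator norm at most $2$. In a topological order, $X$ is triangular with unit diagonal.

Let $u$ precede $v$. Then $A_u\cap A_v$ equals $A_v$ if $v\in A_u$, and is empty otherwise. The event $v\in A_u$ depends on the parents of $v$ and earlier nodes, while $A_v$ depends on the parents of later nodes. By independence,
$$X(v,u)=\frac{r(\{u\},w)+r(\{v\},w)-r(\{u,v\},w)}{r(\{v\},w)} .$$

Estimate the spread of every singleton and pair to within $\iota=\varepsilon/(32n^{3/2})$. This takes $\tilde O(n^7\varepsilon^{-2})$ rounds and succeeds with probability at least $1-1/T$. The empirical denominators are at least $1$, so the resulting matrix $\hat X$ has entrywise error at most $4\iota$. In $\ell_\infty$ operator norm, it follows that $\|\hat X^{-1}\|\le4$ and $\|\hat X^{-1}-X^{-1}\|\le32n\iota$.

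Read the edge weights off $I-\hat X^{-1}$ and project them onto $\mathcal W_0$. The result satisfies $\|\hat w-w\|_2\le\varepsilon$. The lists in the proof of Theorem 3(a) use only rewards and need no slack. There $\varepsilon^{-2}=O(mn^{2/5}T^{1/5})$, so (16) gives the theorem. ∎

## C Technical Lemmas

**Lemma 6 (Matrix-tree theorem [4]; Jacobi's identity).** *For $\emptyset\ne S\subseteq A$, the minor $\det L_A[A\setminus S]$ is the sum of $\prod_{v\in A\setminus S}w_{\omega(v)v}$ over all cycle-free maps $\omega:A\setminus S\to A$. For any invertible matrix $Y$ indexed by $A$, $\det Y[A\setminus S]=\det Y\cdot\det\big((Y^{-1})[S]\big)$.*

**Lemma 7 (Minimum distance estimate [6, Chapter 6]).** *Given $M$ candidate laws and $N$ independent samples from a law $\nu$, one can select a candidate $\hat\nu$ such that, with probability at least $1-\delta$,*
$$\|\hat\nu-\nu\|_1\le3\min_{\nu'\ \mathrm{candidate}}\|\nu'-\nu\|_1+O\Big(\sqrt{\log(2M/\delta)/N}\Big).$$

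**Lemma 8 ([1, Theorem 1 and Lemma 11]).** *Let $\phi_t\in\mathbb R^k$ be predictable with entries at most $C$ in absolute value, and let $M_t=I+\sum_{s<t}\phi_s\phi_s^\top$. Then*
$$\sum_{t\le T}\min\{1,\|\phi_t\|^2_{M_t^{-1}}\}\le2\log\det M_{T+1}\le2k\log(1+C^2T).$$
*If each $\epsilon_t$ is conditionally $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{s<t}\epsilon_s\phi_s\Big\|_{M_t^{-1}}^2\le2\sigma^2\log\big(\sqrt{\det M_t}/\delta\big).$$
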